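# Generalized Dimensions, Alternations, and Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Ben-David, Cesa-Bianchi, and Haussler proved that a class of $[0,1]$-valued functions is a uniform Glivenko-Cantelli class exactly when its fat-shattering dimension is finite at every scale. They asked which other dimensions have this property, and pointed to the $\Psi$-dimensions, for which the answer was known when the range is finite. We answer their question for all sequences of $\Psi$-dimensions on $[0,1]$. The criterion concerns only how often the tests defining the dimensions alternate along finite sequences of numbers, and we construct a counterexample whenever it fails. For tests whose level sets form Vapnik-Chervonenkis classes we prove a lower bound: dimensions that characterize uniform convergence must dominate the fat-shattering dimension at each scale, up to a constant factor. For general tests this bound is false. We construct dimensions that characterize uniform convergence and learnability, but for which the sample size needed at a fixed accuracy can be exponential in the dimension.

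**Keywords:** Glivenko-Cantelli classes, fat-shattering dimension, $\Psi$-dimensions, Ramsey theory, sample complexity.

## 1 Introduction

To extend the Vapnik-Chervonenkis (VC) dimension to functions with many values, one has to say when two groups of values count as different. Most definitions do so through a *test*, which answers 0 on some values, answers 1 on others, and abstains on the rest. A set of points is shattered if tests can be attached to the points so that the class produces every pattern of answers. Each family $\Psi$ of tests thus defines a dimension. Threshold tests with a gap of width $2\gamma$ give the fat-shattering dimension, or $P_\gamma$-dimension, of Kearns and Schapire [12].

For a finite range, the choice of tests hardly matters. Ben-David, Cesa-Bianchi, Haussler, and Long [8] showed that the $\Psi$-dimension characterizes learnability if and only if every two values are told apart by some test. All such dimensions agree up to a factor depending on the size of the range.

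For the range $[0,1]$, Alon, Ben-David, Cesa-Bianchi, and Haussler [2] showed that the $P_\gamma$-dimensions characterize both uniform convergence and learnability. They closed with two problems. One, on metric entropy, was recently settled by Aiyer, Mansour, Moran, Shao, and Waknine [1], who also found the exact scale that governs uniform convergence (see [3] for the optimal rate). The other asks, with reference to [8], which further dimensions characterize uniform convergence. Weaker tests give a smaller dimension, so this is the question of how far the hypothesis of the main theorem of [2] can be weakened.

Earlier work treats particular tests. An example of Bartlett, Long, and Williamson [7], in which the values of a function encode its identity, shows that tests answering on only two values are too weak. Guermeur [10] and Jia, Polyanskiy, and Rakhlin [11] compare specific variants with the fat-shattering dimension. We know of no earlier criterion for general tests on $[0,1]$.

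In this paper we give such a criterion. The condition of [8] on pairs of values has to be replaced by a condition on sequences of values, in which the order of the terms matters. We then ask how small a characterizing dimension can be. If the tests are *tame*, as are all semialgebraic tests of bounded complexity, it cannot be essentially smaller than the fat-shattering dimension. General tests behave differently. The same lower bound holds if they detect a constant fraction of the oscillations of every sequence, and no sublinear rate of detection suffices. Detecting $m^{0.99}$ out of $m$ oscillations still allows an exponential gap.

The link between shattering and alternation along Ramsey-homogeneous sequences comes from model theory (see [16, Chapter 2]). We use it to compare different families of partial tests. The result on tame tests also uses Matoušek's version [13] of the $(p,q)$-theorem of Alon and Kleitman [4]. Throughout, classes are assumed to satisfy the measurability conditions of [1, 2]. All our examples are countable classes on countable domains.

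## 2 Dimensions defined by tests

Let $\mathcal F$ be a class of functions from $X$ to $[0,1]$. Write $P(f)$ for the mean of $f$ under a distribution $P$, and $P_m(f)$ for its average over the first $m$ of a sequence of independent draws. The class is *$\epsilon$-uniform Glivenko-Cantelli* if
$$\lim_{n\to\infty}\ \sup_P\ \Pr\Big\{\sup_{m\ge n}\ \sup_{f\in\mathcal F}|P_m(f)-P(f)|>\epsilon\Big\}=0,$$
and it is *uniform Glivenko-Cantelli* if this holds for all $\epsilon>0$. We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$.

A *test* on a set $Y$ is a map $\psi:Y\to\{0,1,*\}$. It *separates* $a$ and $b$ if $\{\psi(a),\psi(b)\}=\{0,1\}$. Let $\Psi$ be a nonempty family of tests and let $\mathcal F\subseteq Y^X$.

- ([8]) $\mathcal F$ *$\Psi$-shatters* distinct points $x_1,\dots,x_d$ if there are $\psi_1,\dots,\psi_d\in\Psi$ such that, for each $\sigma\in\{0,1\}^d$, some $f\in\mathcal F$ has $\psi_i(f(x_i))=\sigma_i$ for all $i$. The supremum of such $d$ is $\Psi\text{-dim}(\mathcal F)$. Requiring $\psi_1=\dots=\psi_d$ gives the *uniform* dimension $\Psi\text{-udim}(\mathcal F)$, which is no larger.

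- For a finite sequence $y$ in $Y$, the *alternation number* $\mathrm{alt}_\Psi(y)$ is the greatest length of a subsequence on which some $\psi\in\Psi$ reads $0,1,0,\dots$ or $1,0,1,\dots$.

Now let $Y=[0,1]$. Let $\Theta_\gamma$ consist of the tests, one for each center $c\in[0,1]$, that equal 0 on $[0,c-\gamma]$, equal 1 on $[c+\gamma,1]$, and equal $*$ elsewhere. Then $\Theta_\gamma$-dim and $\Theta_\gamma$-udim are the quantities $P_\gamma$-dim and $V_\gamma$-dim of [2]. We call $\mathrm{cr}_\gamma(y)=\mathrm{alt}_{\Theta_\gamma}(y)$ the *crossing number* of $y$.

**Theorem 2.1 ([2, Theorem 2.2])** *A class is uniform Glivenko-Cantelli if and only if its $P_\gamma$-dimension is finite for all $\gamma>0$. If its $V_\gamma$-dimension is infinite, it is not $\epsilon$-uniform Glivenko-Cantelli for any $\epsilon<2\gamma$.*

A *system* is a sequence $\Psi_1\subseteq\Psi_2\subseteq\cdots$ of families of tests on $[0,1]$. Nesting costs no generality, because the dimension of a finite union of families is at most the sum of their dimensions. A system is *characterizing* if the uniform Glivenko-Cantelli classes are exactly those with $\Psi_s\text{-dim}(\mathcal F)<\infty$ for all $s$. The *margin* of a family is the infimum of $|a-b|$ over the pairs separated by its tests.

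Our first result identifies the characterizing systems.

**Theorem 2.2** *A system is characterizing if and only if both of the following hold.*

1. *Every $\Psi_s$ has positive margin.*
2. *If $\mathcal Y$ is a set of finite sequences in $[0,1]$ on which every $\mathrm{alt}_{\Psi_s}$ is bounded, then every $\mathrm{cr}_\gamma$ is bounded on $\mathcal Y$.*

The bounds in condition 2 may depend on $s$ and on $\gamma$. The next example shows that separating all pairs, or even large parts of any two sets, cannot replace this condition.

**Example 2.1** For $c\in[0,\frac13]$, let $\Psi$ contain the test with zero set $[0,c]$ and one set $[\frac23+c,1]$, and the test with zero set $[c,\frac13]$ and one set $[\frac23,\frac23+c]$. Given distributions on $[0,\frac13]$ and on $[\frac23,1]$, take $c$ to be a median of the first. One of the two tests then answers 0 on at least half of the first distribution and 1 on at least half of the second.

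However, for $0\le a_1<\dots<a_m\le\frac13$, the sequence $(a_1,a_1+\frac23,\dots,a_m,a_m+\frac23)$ has $\mathrm{cr}_{1/6}=2m$ and $\mathrm{alt}_\Psi\le4$. By Lemma 3.1 below, some class has infinite $V_{1/6}$-dimension and $\Psi$-dimension at most 4.

Call $\Psi$ *tame* if the sets $\psi^{-1}(0)$ and $\psi^{-1}(1)$, for $\psi\in\Psi$, form a class of finite VC dimension. Say that $\Psi$ *covers at distance $\Delta$* if there is a number $t$ such that, for every finite set of pairs at distance at least $\Delta$, some $t$ tests of $\Psi$ together separate all these pairs.

**Theorem 2.3** *For a system of tame families, the following are equivalent.*

(a) *The system is characterizing.*

(b) *The system is characterizing with udim in place of dim.*

(c) *Every $\Psi_s$ has positive margin, and for every $\Delta>0$ some $\Psi_s$ covers at distance $\Delta$.*

(d) *For every $\gamma>0$ there are $s$ and $C$ such that all classes satisfy*
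$$P_\gamma\text{-dim}(\mathcal F)\le C\cdot\Psi_s\text{-udim}(\mathcal F),$$
*and for every $s$ there are $\gamma>0$ and $C$ such that all classes satisfy $\Psi_s\text{-dim}(\mathcal F)\le C\cdot P_\gamma\text{-dim}(\mathcal F)$.*

Thus, among tame systems, the fat-shattering dimension is the only solution, up to a change of scale and factors that do not depend on the class. Our third result shows what remains of this without tameness.

**Theorem 2.4**

1. *Let $t$ be a positive integer. If $\mathrm{cr}_\gamma(y)\le t(\mathrm{alt}_\Psi(y)+1)$ for all $y$, then $P_\gamma\text{-dim}(\mathcal F)\le C\log^2(2t)\cdot\Psi\text{-dim}(\mathcal F)$ for all $\mathcal F$, where $C$ is an absolute constant.*

2. *Let $\rho:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There is a characterizing system in which $\mathrm{cr}_{1/s}(y)\ge2m$ implies $\mathrm{alt}_{\Psi_s}(y)\ge m/\rho(m)$, and yet for every $K$ some finite class has $V_{1/4}\text{-dim}(\mathcal F)>K\cdot\sup_s\Psi_s\text{-dim}(\mathcal F)$.*

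3. *Let $q\ge2$ be an integer. There is a characterizing system in which $\mathrm{cr}_{1/s}(y)\ge2m$ implies $\mathrm{alt}_{\Psi_s}(y)\ge m^{1-1/q}$, and yet for every $n$ some class $\mathcal F_n$ has*
$$V_{1/4}\text{-dim}(\mathcal F_n)=n,\qquad \sup_s\Psi_s\text{-dim}(\mathcal F_n)\le2q\ln(qn^2)+1.$$

4. *There is a characterizing system such that, for every $s$, some class of finite $\Psi_s$-dimension has infinite $V_{1/4}$-dimension.*

## 3 Proofs of the main theorems

We first pass from sequences to classes and back. We then prove the linear comparison, treat tame families, and construct the examples. Lemmas 3.1–3.4 hold for an arbitrary range $Y$, and the first two do not need the families $\Psi_s$ to be nested.

Two elementary facts will be used repeatedly.

**(F1)** If $0<2\gamma<\Delta$, then finitely many tests of $\Theta_\gamma$ separate all pairs at distance at least $\Delta$. Indeed, take as centers the multiples of $\Delta-2\gamma$ in $[0,1]$.

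**(F2)** For each $\pi\in\{0,1\}^r$ there is a $2r$-subset of $[3r]$ that contains $2,5,\dots,3r-1$, and in which $3u-1$ has odd rank exactly when $\pi_u=1$. Indeed, from $\{3u-2,3u-1,3u\}$ take the last two elements if $\pi_u=1$, and the first two otherwise.

The first lemma supplies the counterexamples. It develops the encoding idea of [7].

**Lemma 3.1** *Suppose that $\mathrm{alt}_\Phi$ is unbounded on a set $\mathcal Y$ of finite sequences, while $\mathrm{alt}_{\Psi_s}\le k_s$ on $\mathcal Y$ for $s=1,2,\dots$. Then there is a class $\mathcal F$ with $\Phi\text{-udim}(\mathcal F)=\infty$ such that each $d=\Psi_s\text{-dim}(\mathcal F)$ is finite and satisfies $2^d\le dk_s+1$.*

**Proof.** For each $n\ge1$ choose $\phi\in\Phi$ and a subsequence $(a_1,b_1,\dots,a_M,b_M)$ of a member of $\mathcal Y$, with $M=2^n$, such that $\phi(a_j)=0$ and $\phi(b_j)=1$ for all $j$. List $\{0,1\}^n$ as $\sigma^1,\dots,\sigma^M$. On a new set $X_n=\{x_1,\dots,x_n\}$ define
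$$f_{n,j}(x_i)=\begin{cases}a_j&\text{if }\sigma^j_i=0,\\ b_j&\text{if }\sigma^j_i=1.\end{cases}$$
On each $X_{n'}$ with $n'\ne n$, let $f_{n,j}$ agree with $f_{n',1}$. The class $\mathcal F$ of all these functions shatters each $X_n$ with a single test.

Order $\mathcal F$ lexicographically by $(n,j)$, and fix $x\in X_n$. The values at $x$ consist of copies of $f_{n,1}(x)$, then the subsequence $f_{n,1}(x),\dots,f_{n,M}(x)$ of a member of $\mathcal Y$, and then further copies of $f_{n,1}(x)$. So a test of $\Psi_s$ applied at $x$ switches between 0 and 1 at most $k_s$ times.

If $d$ points are $\Psi_s$-shattered, list the $2^d$ witnessing functions in order. Between any two consecutive ones, one of the $d$ tests switches. Hence $2^d-1\le dk_s$. □

The converse combines Ramsey's theorem with the duality argument of Assouad [5].

**Lemma 3.2** *Suppose that $\Phi\text{-dim}(\mathcal F)=\infty$ and that $\Psi_s\text{-dim}(\mathcal F)<\infty$ for $s=1,2,\dots$. Then there is a set of finite sequences on which $\mathrm{alt}_\Phi$ is unbounded and every $\mathrm{alt}_{\Psi_s}$ is bounded.*

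**Proof.** Put $d_s=\Psi_s\text{-dim}(\mathcal F)+1$ and $r_s=2^{d_s}$. It suffices to find, for each $m$, a sequence $y$ of length $m$ with $\mathrm{alt}_\Phi(y)=m$ and $\mathrm{alt}_{\Psi_s}(y)\le2r_s$ for all $s\le m$. On the set of these sequences, $\mathrm{alt}_{\Psi_s}\le\max(2r_s,s)$.

Let $L=1+2^m\sum_{s\le m}d_s$, and let $N$ be large. Take a $\Phi$-shattered set of points $x_{E,l}$, indexed by $E\subseteq[N]$ and $l\in[L]$, with tests $\phi_{E,l}$. Choose $f_1,\dots,f_N\in\mathcal F$ so that $\phi_{E,l}(f_j(x_{E,l}))$ is 1 for $j\in E$ and 0 for $j\notin E$.

Say that $x\in X$ is an *$s$-witness* for a $2r_s$-set $J\subseteq[N]$ if some test of $\Psi_s$ reads $1,0,\dots,1,0$ on $(f_j(x))_{j\in J}$. Call $J$ *$s$-rich* if it has at least $d_s$ such witnesses. For $N$ large, Ramsey's theorem gives $H\subseteq[N]$, of size at least $\max(m,3r_1,\dots,3r_m)$, such that for each $s\le m$ either all or none of the $2r_s$-subsets of $H$ are $s$-rich.

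Suppose that all are, for some $s$. By (F2), there are $r_s$ fixed functions on which each binary pattern is produced, by tests of $\Psi_s$, at $d_s$ or more points. Index these functions by $\sigma\in\{0,1\}^{d_s}$. For $i=1,\dots,d_s$, choose a point not chosen before and a test that produce the pattern $\sigma\mapsto\sigma_i$. These $d_s$ points are $\Psi_s$-shattered, a contradiction.

So no subset of $H$ is $s$-rich for any $s\le m$. Take $j_1<\dots<j_m$ in $H$ and let $E=\{j_1,j_3,\dots\}$. Fewer than $L$ points are $s$-witnesses, with $s\le m$, for subsets of $\{j_1,\dots,j_m\}$. Choose $x=x_{E,l}$ outside these points and put $y=(f_{j_1}(x),\dots,f_{j_m}(x))$. Then $\mathrm{alt}_\Phi(y)=m$. An alternating word of length $2r_s+1$ contains one of length $2r_s$ that starts with 1, so $\mathrm{alt}_{\Psi_s}(y)\le2r_s$. □

The next proof counts shattered sets, as in [15], [2, Lemma 3.2], and [14].

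**Lemma 3.3** *Let $t$ be a positive integer. Suppose that for every $\phi\in\Phi$ and every finite set of pairs separated by $\phi$, there is a finitely supported distribution on $\Psi$ that separates each of these pairs with probability at least $1/t$. Then $\Phi\text{-dim}(\mathcal F)\le C\log^2(2t)\cdot\Psi\text{-dim}(\mathcal F)$ for all $\mathcal F$, where $C$ is an absolute constant.*

**Proof.** Let $x_1,\dots,x_n$ be $\Phi$-shattered by functions $f_\sigma$, and let $d=\Psi\text{-dim}(\mathcal F)$. We may assume $d<n$. For each $i$, apply the hypothesis to the pairs $(f_\sigma(x_i),f_\tau(x_i))$ with $\sigma_i=0$ and $\tau_i=1$, and draw $t$ tests $\psi_{i,1},\dots,\psi_{i,t}$. All draws are independent. Each of these pairs is separated by one of the $t$ tests with probability at least $1/2$.

Independently, draw $N=\lceil e^{n/64}\rceil$ uniform strings from $\{0,1\}^n$. For two of them, $\sigma$ and $\tau$, count the indices $i$ such that $\sigma_i\ne\tau_i$ and some $\psi_{i,l}$ separates $f_\sigma(x_i)$ from $f_\tau(x_i)$. This count stochastically dominates a $\mathrm{Bin}(n,1/4)$ variable. By Hoeffding's inequality it is below $n/8$ with probability at most $e^{-n/32}$. Since $\binom N2<e^{n/32}$, we can fix an outcome in which every count is at least $n/8$.

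Associate with each drawn $\sigma$ a word whose positions are the triples $(i,l,b)\in[n]\times[t]\times\{0,1\}$. Its entry is $\sigma_i$ if $\psi_{i,l}(f_\sigma(x_i))=\sigma_i\oplus b$, and is $*$ otherwise. Any two words have opposite binary entries in at least a fraction $\eta=1/(16t)$ of the positions.

For a nonempty set $W$ of these words, let $S(W)$ count the sets of positions, including the empty set, on which $W$ realizes every binary pattern. We claim that
$$S(W)\ge|W|^\beta,\qquad\text{where }\beta=2/\log(4/\eta).$$
This is clear for $|W|=1$. Otherwise, by averaging, there is a position at which the sets $W_0,W_1$ of words with entries 0 and 1 satisfy $|W_0||W_1|\ge\eta|W|^2/4$. A set shattered by $W_0$ or $W_1$ omits this position and is shattered by $W$. If it is shattered by both, it remains shattered by $W$ when the position is added. By induction,
$$S(W)\ge|W_0|^\beta+|W_1|^\beta\ge2(\eta/4)^{\beta/2}|W|^\beta=|W|^\beta.$$

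Two positions with the same $i$ never carry opposite bits in one word. So a shattered set of positions involves distinct points $x_i$, and these points are $\Psi$-shattered. As $N\ge2$, it follows that $d\ge1$ and
$$N^\beta\le\sum_{j\le d}\binom nj(2t)^j\le(2etn/d)^d.$$
With $u=n/d$ and $K=32\log(64t)$, this gives $u\le K\ln(2etu)\le K\ln(4etK)+u/2$. Hence $u=O(\log^2(2t))$. □

**Proof of Theorem 2.2.** Suppose that $\Psi_s$ has margin zero. For each $k$, take a separated pair at distance less than $1/k$ and repeat it $k$ times. On these sequences $\mathrm{alt}_{\Psi_s}$ is unbounded and every $\mathrm{cr}_\gamma$ is bounded. Apply Lemma 3.1 with $\Phi=\Psi_s$ and the families $\Theta_1,\Theta_{1/2},\Theta_{1/3},\dots$. By Theorem 2.1, the resulting class is uniform Glivenko-Cantelli, although its $\Psi_s$-udim is infinite.

If condition 2 fails for some $\gamma$, Lemma 3.1 gives a class with infinite $V_\gamma$-dimension and all $\Psi_s$-dimensions finite. So both conditions are necessary. The same two classes show that they are also necessary with udim in place of dim.

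Conversely, assume both conditions. By condition 1, (F1), and Lemma 3.3, each $\Psi_s$-dimension is at most a constant times some $P_\gamma$-dimension. It is therefore finite for uniform Glivenko-Cantelli classes. If all $\Psi_s$-dimensions of a class are finite, then Lemma 3.2 and condition 2 show that all its $P_\gamma$-dimensions are finite. □

For tame families we use the following theorem of Matoušek [13].

> Let $\mathcal S$ be a family of sets, any $m$ of which have $o(m^q)$ nonempty Venn cells. For every $p\ge q$ there is a number $T$ with the following property. If a finite subfamily consists of nonempty sets, and among any $p$ of them some $q$ have a common point, then some $T$ points meet all its members.

Let the level sets of $\Psi$ have VC dimension at most $v$. To each pair of values assign the set of tests that separate it. By Sauer's lemma, the tests have $O(m^{2v})$ restrictions to $m$ pairs, so the theorem applies with $q=2v+2$. For each $p\ge q$ we obtain a number $T(p)$ such that:

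**(M)** Let $Z$ be a finite set of pairs. If every list of $p$ pairs from $Z$, repetitions allowed, has $q$ entries separated by one test, then $T(p)$ tests together separate all of $Z$.

**Lemma 3.4** *Let $\Psi_1\subseteq\Psi_2\subseteq\cdots$ be tame, with VC dimensions at most $v_s$, and put $q_s=2v_s+2$. Let $Z$ be a set of pairs such that, for all $s$ and $t$, some finite subset of $Z$ cannot be separated by $t$ tests of $\Psi_s$. Then for every $m$ there are $(a_1,b_1),\dots,(a_m,b_m)\in Z$ with*
$$\mathrm{alt}_{\Psi_s}(a_1,b_1,\dots,a_m,b_m)\le6q_s\qquad\text{for all }s\le m.$$

**Proof.** Let $T_s$ be the function in (M) for $\Psi_s$. Choose $h\ge m$ with $h\ge3q_s$ and $h\ge q_mT_s(q_s)$ for all $s\le m$. By (M) and the hypothesis on $Z$, there are arbitrarily long lists of pairs from $Z$ in which every test of $\Psi_m$ separates fewer than $q_m$ entries.

For each $s\le m$, color each $q_s$-element sublist by the set of words in $\{0,1,*\}^{2q_s}$ that the tests of $\Psi_s$ produce on it. Ramsey's theorem gives a sublist $(a_1,b_1),\dots,(a_h,b_h)$ that is homogeneous for all $m$ colorings. Fix $s\le m$ and $\psi\in\Psi_s$.

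First, $\psi$ separates fewer than $q_s$ entries of this sublist. Otherwise, by homogeneity, any $q_s$ entries would be separated by a common test of $\Psi_s$. By (M), $T_s(q_s)$ tests would then separate all $h$ entries. One of them would separate at least $q_m$ entries, which is impossible because $\Psi_s\subseteq\Psi_m$.

Second, for $b\in\{0,1\}$, the indicator of $\psi(a_j)=b$, as a sequence in $j$, has at most $q_s$ runs. Otherwise it would read $1,0,\dots,1,0$ along some $q_s$ indices. By homogeneity, on every set of $q_s$ indices some test would do the same. By (F2) with $r=v_s+1$, the level sets of $\Psi_s$ would then shatter $v_s+1$ values, a contradiction. The same bound holds for the terms $b_j$.

It follows that $[h]$ splits into at most $4q_s$ intervals, on each of which $(\psi(a_j),\psi(b_j))$ is constant. An interval of unseparated pairs contributes at most one term to an alternating subsequence. The separated pairs contribute fewer than $2q_s$ terms in all. The first $m$ pairs are therefore as required. □

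**Proof of Theorem 2.3.** Either (a) or (b) implies conditions 1 and 2 of Theorem 2.2, as noted in its proof. Suppose that no $\Psi_s$ covers at distance $\Delta$, and apply Lemma 3.4 to the pairs at distance at least $\Delta$. On the resulting sequences, $\mathrm{alt}_{\Psi_s}\le\max(6q_s,2s)$. By (F1) and the pigeonhole principle, $\mathrm{cr}_\gamma$ is unbounded on them whenever $2\gamma<\Delta$. This contradicts condition 2, so (c) holds.

Assume (c). The second inequality in (d) follows from (F1) and Lemma 3.3. For the first, let $\Psi_s$ cover at distance $2\gamma$ with $t$ tests. Given $n$ points that are $P_\gamma$-shattered, restrict to these points, to $2^n$ witnessing functions, and to the finite set $Y$ of their values. Some $t$ tests of $\Psi_s$ separate all pairs in $Y$ at distance at least $2\gamma$. By Lemma 3.3, at least $n/(C\log^2(2t))$ points are shattered using these tests. One test is used on at least a fraction $1/t$ of those points. This proves (d).

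Finally, (d) implies (a) and (b) by Theorem 2.1. □

The examples in Theorem 2.4 share one form. Let $\mathcal A$ be a family of subsets of $[0,1]$ that is closed under taking subsets. Let $\Psi(\gamma,\mathcal A)$ consist of the tests $\psi$ such that, for some $c\in[0,1]$,
$$\psi^{-1}(0)\in\mathcal A,\qquad \psi^{-1}(0)\subseteq[0,c-\gamma],\qquad \psi^{-1}(1)\subseteq[c+\gamma,1].$$
This family has margin at least $2\gamma$, and it grows as $\gamma$ decreases. Given numbers $\lambda_i(\sigma)\in(0,\frac14)$ for $i\in[n]$ and $\sigma\in\{0,1\}^n$, let $\mathcal F(\lambda)$ consist of the functions
$$f_\sigma(i)=\begin{cases}1&\text{if }\sigma_i=1,\\ \lambda_i(\sigma)&\text{if }\sigma_i=0.\end{cases}\tag{1}$$
Its $V_{1/4}$-dimension is $n$.

**Lemma 3.5** *Let $\Psi=\Psi(\gamma,\mathcal A)$.*

1. *If every list of $m$ numbers in $[0,1]$ has at least $\alpha$ entries in one member of $\mathcal A$, then $\mathrm{cr}_\gamma(y)\ge2m$ implies $\mathrm{alt}_\Psi(y)\ge\alpha$.*
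2. *If $\Psi\text{-dim}(\mathcal F(\lambda))\ge2h$, then there are $I\subseteq[n]$ and $W\subseteq\{0,1\}^n$, with $|I|=h$ and $|W|=2^h$, such that $\lambda_i(W)\in\mathcal A$ for every $i\in I$.*

**Proof.** For part 1, take a subsequence of length $2m$ that alternates between low terms, at most $c-\gamma$, and high terms, at least $c+\gamma$. The values of some $\alpha$ or more low terms form a member of $\mathcal A$. Use it as the zero set, and use $[c+\gamma,1]$ as the one set. There is a high term between any two low terms, so the alternation number is at least $\alpha$.

For part 2, let $I$ be half of a shattered set of size $2h$. There are $2^h$ different functions on which all tests attached to $I$ answer 0. No test answers 0 on the value 1, so the indices of these functions form the required set $W$. □

**Proof of Theorem 2.4.** *Part 1.* Let $Z$ be a finite set of pairs $(a,b)$ on which a fixed test of $\Theta_\gamma$ reads $(0,1)$. Let $w$ be a rational probability vector on $Z$, and let $M$ be a common denominator. Form a sequence by repeating each $z\in Z$, in turn, $Mw_z$ times. Its crossing number is $2M$.

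Let $w^*$ be the largest weight of a subset of $Z$ separated by one test of $\Psi$. The alternation number of the sequence is at most $2Mw^*+|Z|$. Letting $M\to\infty$ gives $w^*\ge1/t$. By continuity this holds for all probability vectors $w$. The minimax theorem now gives the hypothesis of Lemma 3.3.

In parts 2 and 3 we take $\Psi_s=\Psi(1/s,\mathcal A)$. Once an alternation bound tending to infinity with $m$ is established, the system is characterizing by Theorem 2.2.

*Part 2.* Replacing $\rho(m)$ by $\min(\rho(m),\sqrt m)$, we may assume that $m/\rho(m)\to\infty$. For each integer $g\ge2$ choose $K_g$ with $\rho(K_g)\ge g$. Take pairwise disjoint infinite sets $B_{g,l}\subset(0,\frac14)$, for $g\ge2$ and $l\in[g]$, and put $B_g=\bigcup_lB_{g,l}$. Let $S\in\mathcal A$ if, for each $g$, the set $S\cap B_g$ has at most $K_g$ elements or lies in a single $B_{g,l}$.

Consider a list of $m$ numbers. Whenever more than $K_g$ entries lie in $B_g$, keep among them only those in the most frequent $B_{g,l}$. Keep all other entries. In the first case $g\le\rho(m)$, so at least $m/\rho(m)$ entries are kept. Lemma 3.5 gives the alternation bound.

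Fix $g$, let $h=\lfloor3n/\log g\rfloor+1$, and take $n$ so large that $w=2^h>K_g$. Choose $l(i,\sigma)\in[g]$ independently and uniformly, and choose distinct numbers $\lambda_i(\sigma)\in B_{g,l(i,\sigma)}$. For $I$ and $W$ as in Lemma 3.5, each $l(i,\cdot)$ with $i\in I$ must be constant on $W$. The probability that such sets exist is at most
$$2^n\,2^{nw}\,g^{-h(w-1)}<2^{n(w+1)-3n(w-1)}\le1.$$
So some $\mathcal F(\lambda)$ has all $\Psi_s$-dimensions less than $2h\le6n/\log g+2$. Taking $g$ and then $n$ large proves the claim.

*Part 3.* Choose distinct numbers $z(\kappa,\sigma)\in(0,\frac14)$ for all $n\ge1$, $\kappa\in[q]^n$, and $\sigma\in\{0,1\}^n$. For $\sigma\ne\tau$, give the pair $\{z(\kappa,\sigma),z(\kappa,\tau)\}$ the color $\kappa(j)$, where $j$ is the first index at which $\sigma$ and $\tau$ differ. Leave all other pairs uncolored. Let $S\in\mathcal A$ if at least one of the $q$ colors does not occur on the pairs of $S$.

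For a list of $m$ numbers, let $\alpha_c$ be the greatest length of a sublist in which color $c$ does not occur. We claim that
$$\Big(\prod_{c=1}^q\alpha_c\Big)^{1/(q-1)}\ge m.\tag{2}$$
(Inequalities of this kind are familiar from the study of Gallai colorings; compare [9].) The claim is clear if all entries are equal. Otherwise the list splits into two nonempty lists between which at most one color, say $c_0$, occurs. If all entries have the form $z(\kappa,\sigma)$ with the same $\kappa$, split them by the first bit on which the strings $\sigma$ do not all agree. If they do not, they can be split so that no pair between the two lists is colored.

Marking the two lists by primes, we have $\alpha_{c_0}\ge\max(\alpha'_{c_0},\alpha''_{c_0})$, and $\alpha_c\ge\alpha'_c+\alpha''_c$ for $c\ne c_0$. The geometric mean of $q-1$ numbers is superadditive. So the left side of (2) is at least the sum of its values for the two lists, and (2) follows by induction. Hence some $\alpha_c$ is at least $m^{1-1/q}$, and Lemma 3.5 gives the alternation bound.

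Now let $h=\lfloor q\ln(qn^2)\rfloor+1$, and choose $\kappa_1,\dots,\kappa_n\in[q]^n$ independently and uniformly. Consider the event that there are $h$-sets $I,J\subseteq[n]$ such that every $\kappa_i$ with $i\in I$ omits some color on $J$. Its probability is at most
$$n^{2h}\big(q(1-1/q)^h\big)^h\le\big(qn^2e^{-h/q}\big)^h<1.$$
Fix a choice outside this event. Put $\lambda_i(\sigma)=z(\kappa_i,\sigma)$ and $\mathcal F_n=\mathcal F(\lambda)$.

Suppose that some $\Psi_s$-dimension of $\mathcal F_n$ is at least $2h$, and take $I$ and $W$ from Lemma 3.5. Let $J$ be the set of indices at which two members of $W$ first differ. Restriction to $J$ is injective on $W$, so $|J|\ge h$. For each $i\in I$, the condition $\lambda_i(W)\in\mathcal A$ says that $\kappa_i$ omits a color on $J$. This is a contradiction, so all the dimensions are at most $2h-1$.

*Part 4.* Take disjoint infinite sets $B_1,B_2,\dots\subset(0,\frac14)$. Let $S\in\mathcal A_s$ if $|S\cap B_j|\le j$ for all $j\ge s$, and put $\Psi_s=\Psi(1/s,\mathcal A_s)$. For distinct $a_1,\dots,a_m\in B_s$, the sequence $(a_1,1,\dots,a_m,1)$ has $\mathrm{cr}_{1/4}=2m$ and $\mathrm{alt}_{\Psi_s}\le2s+1$. Lemma 3.1 gives the required class.

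It remains to check condition 2 of Theorem 2.2. Let every $\mathrm{alt}_{\Psi_s}$ be bounded on $\mathcal Y$, and fix $\gamma>0$. Choose $s_0\ge1/\gamma$, an integer bound $k$ for $\mathrm{alt}_{\Psi_{s_0}}$ on $\mathcal Y$, and $s=\max(s_0,k+1)$. Let $y\in\mathcal Y$ have $\mathrm{cr}_\gamma(y)\ge2m$, and consider the $m$ low terms of an alternating subsequence, as in Lemma 3.5.

If $k+1$ of these terms lay in $\bigcup_{j\ge s}B_j$, their values would form a member of $\mathcal A_{s_0}$, giving $\mathrm{alt}_{\Psi_{s_0}}(y)>k$. So at least $m-k$ of them lie outside this union, and their values form a member of $\mathcal A_s$. Thus $m\le k+\mathrm{alt}_{\Psi_s}(y)$, which is bounded on $\mathcal Y$. □

## 4 Applications to Learning

We first determine the exact accuracy that a single dimension guarantees. Let $\epsilon(\Psi)$ be the infimum of those $\epsilon>0$ for which every class of finite $\Psi$-dimension is $\epsilon$-uniform Glivenko-Cantelli.

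**Theorem 4.1** *For every family $\Psi$ of tests on $[0,1]$,*
$$\epsilon(\Psi)=\inf\{2\gamma:\ \mathrm{cr}_\gamma\text{ is bounded by a function of }\mathrm{alt}_\Psi\}.$$
*If $\Psi$ is tame, then also $\epsilon(\Psi)=\inf\{\Delta>0:\Psi\text{ covers at distance }\Delta\}$.*

**Proof.** Let $Z_m=\sup_{f\in\mathcal F}|P_m(f)-P(f)|$. By [1, Theorem 1], if $P_\gamma\text{-dim}(\mathcal F)$ is finite, then $\limsup_m\sup_P\mathbf E Z_m\le2\gamma$. The bounded differences inequality gives $\Pr\{Z_m>\mathbf EZ_m+\tau\}\le e^{-2m\tau^2}$, which is summable in $m$. So $\mathcal F$ is then $\epsilon$-uniform Glivenko-Cantelli for every $\epsilon>2\gamma$.

If $\mathrm{cr}_\gamma$ is bounded by a function of $\mathrm{alt}_\Psi$, this fact and Lemma 3.2 give $\epsilon(\Psi)\le2\gamma$. If it is not, Lemma 3.1 and Theorem 2.1 give $\epsilon(\Psi)\ge2\gamma$.

Now let $\Psi$ be tame. If it covers at distance $\Delta$, then Lemma 3.3 with $\Phi=\Theta_{\Delta/2}$ gives $\epsilon(\Psi)\le\Delta$. If it does not, then Lemma 3.4, (F1), and Lemma 3.1 give $\epsilon(\Psi)\ge2\gamma$ whenever $2\gamma<\Delta$. □

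In the learning model of [2], a learner receives independent examples $(x,y)\in X\times[0,1]$. It must return a member of the class whose mean square loss is within $\epsilon$ of the best in the class. The *p-concept model* is the case $y\in\{0,1\}$. By [2, Theorems 4.1 and 4.2], in either model a class is learnable for all $\epsilon>0$ exactly when it is uniform Glivenko-Cantelli. Theorems 2.2 and 2.3 therefore also identify the systems that characterize learnability. Tame and general systems differ sharply in the sample sizes they certify.

**Theorem 4.2**

1. *Fix a characterizing system of tame families and $\epsilon>0$. There are $s$ and $C$ such that, for every $\mathcal F$, every $P$, and every $\delta\in(0,1)$, a sample size $m\ge C(\Psi_s\text{-udim}(\mathcal F)+\ln(2/\delta))$ ensures $\Pr\{Z_m>\epsilon\}\le\delta$.*

2. *Let $\mathcal F_n$ be the class in part 3 of Theorem 2.4, all of whose $\Psi_s$-dimensions are at most $2q\ln(qn^2)+1$, and let $1\le m\le n/4$. Under the uniform distribution, $Z_m>1/2$ for every sample. Moreover, every learner using $m$ examples has, on some distribution in the p-concept model, excess loss greater than $1/16$ with probability at least $1/16$.*

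**Proof.** Bartlett and Long [6] showed that $O(\epsilon^{-2}(d\ln^2(1/\epsilon)+\ln(1/\delta)))$ examples suffice for uniform convergence, where $d=P_{\epsilon/5}\text{-dim}(\mathcal F)$. Part 1 follows from this and Theorem 2.3(d).

For part 2, recall the form (1) of the class. Let $\sigma$ be 0 exactly on the sampled points. Then $P_m(f_\sigma)<1/4$ and $P(f_\sigma)\ge3/4$.

For the learning bound, choose $\sigma$ uniformly, draw $x$ uniformly from $[n]$, and set $y=\sigma_x$. The function $f_\sigma$ has loss less than $1/16$. At an unsampled point, any prediction has expected loss at least $1/4$. So for some $\sigma$ the learner's expected loss is at least $3/16$. Since the loss is at most 1, it exceeds $1/8$ with probability at least $1/16$. □

## 5 Conclusions and open problems

We have determined which sequences of $\Psi$-dimensions can replace the fat-shattering dimension in the characterization of [2]. For tame tests, every such replacement is equivalent to the original up to rescaling and constant factors. For general tests, the dimension can be exponentially smaller, and the characterization can hold even when no single dimension in the system guarantees accuracy below $1/2$.

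Two questions remain within this framework. First, the proof of Lemma 3.2 passes through Ramsey's theorem for hypergraphs. When crossing numbers are polynomially bounded by alternation numbers, we do not know whether the exponential gap in Theorem 2.4 is the largest possible. Second, for the uniform dimensions of systems that are not tame, we have shown only that the conditions of Theorem 2.2 are necessary.

Our results also say nothing about dimensions whose witnesses are not binary cubes. It would be interesting to know whether a uniqueness theorem like Theorem 2.3 holds for them.
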